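# Grokking for Arbitrary Isotropic Inputs – The Gaussian Model Is the Best Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Levi, Beck and Bar-Sinai computed the grokking time of a linear student trained on Gaussian inputs, and asked how it depends on the structure of the data. We prove that their small-threshold formula is a lower bound for every isotropic input distribution. No independence of coordinates, and no moment beyond the second, is assumed. In high dimension the bound is attained if and only if the spectrum of the training covariance follows the Marchenko–Pastur law. Near the interpolation threshold we also prove a distribution-free bound at finite loss thresholds, with the Gaussian critical exponents. The proofs rest on three results about matrices with i.i.d. rows. A positive fraction of the spectrum always lies below any level above the lower Bai–Yin edge. Attaining that edge forces the whole Marchenko–Pastur law. Finally, every $n\times n$ matrix with i.i.d. rows of bounded second moment has order $k$ singular values of size $O(k/\sqrt n)$.

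## 1 Introduction

A model groks when its generalization loss becomes small long after its training loss does [1]. Levi, Beck and Bar-Sinai [2] showed that a linear teacher-student model with Gaussian inputs already behaves this way. Let $\lambda=d/N<1$ be the ratio of input dimension to sample size, and let $\eta$ be the learning rate. As the loss threshold tends to zero, their delay is

$$\Delta t_{\rm grok}=\frac{\log\frac1{1-\sqrt\lambda}}{2\eta\,(1-\sqrt\lambda)^2}.\tag{1}$$

The derivation uses the Marchenko–Pastur (MP) law, and non-Gaussian data are left as an open direction in [2]. The question matters for the interpretation of (1). Features of practical interest are often sparse, heavy-tailed, or nonlinear functions of a few variables, and their spectra need not resemble the MP law. If suitable features removed the delay, (1) would describe only a peculiarity of Gaussian data.

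We show that no isotropic features remove it, or even shorten it. Our contributions are as follows.

- **The Gaussian delay is minimal.** For every isotropic input distribution, the grokking time is at least (1), up to an explicit error that vanishes with the threshold.
- **The minimum is rigid.** Equality in high dimension forces the MP law. For any other limiting spectrum, the generalization loss eventually exceeds the Gaussian one by an exponentially growing factor.
- **The Gaussian critical exponents are universal bounds.** At $\lambda=1$ the generalization loss is at least of order $t^{-1/2}$, and the delay at threshold $\epsilon$ is at least of order $\epsilon^{-2}$. For small thresholds the delay diverges at least like $(1-\lambda)^{-2}\log\frac1{1-\lambda}$.
- **The spectral bounds apply more widely.** They cover correlated inputs, momentum methods, weight decay and the linearization of nonlinear networks.

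## 2 Related work

**Grokking.** The teacher-student formulation comes from [3]. Later solvable models include logistic regression near separability [4], ridge regression [5], and models at the interpolation edge [6]. Kam, Bessafi and Cadet [7] report that structured features can behave very differently from random ones. These works analyze particular models or mechanisms, whereas we minimize the delay over all isotropic data distributions.

**Sample covariance matrices.** For i.i.d. entries, the limiting spectrum [8] and its lower edge $(1-\sqrt\lambda)^2$ [9] are classical. For dependent coordinates, Yaskov [10] characterizes the MP law by concentration of quadratic forms. Chafaï and Tikhomirov [11] give sufficient conditions for convergence of the extreme eigenvalues.

The closest distribution-free result we know is due to Mourtada [12]. He combines leave-one-out leverage scores with Jensen's inequality to show that Gaussian design nearly minimizes $\mathbb E\operatorname{Tr}\Sigma^{-1}$. In our setting, this bounds the area under the generalization curve. We borrow his convexity step and carry it inside the spectrum, where the resolvent is no longer positive.

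**Small singular values.** Upper bounds of the correct order are known for Gaussian entries [13] and for i.i.d. subgaussian entries [14, 15]. For the least singular value they are also known for i.i.d. entries of finite variance [16]. As in [14, 15], we project a few rows off the span of the others. Exchangeability of the rows then replaces independence of the entries.

**Regular graphs.** Our edge theorems are modelled on the Alon–Boppana theorem in Serre's form [17] and on the measurable Kesten theorem [18]. These say that the regular tree has the extremal spectral edge, and that graphs attaining it are locally tree-like. We use the analogy but not the proofs.

## 3 Training dynamics for arbitrary isotropic inputs

### 3.1 Train and generalization loss

Let $x_1,\dots,x_N$ be independent copies of a random vector $x\in\mathbb R^d$. We assume only isotropy, $\mathbb E\,xx^T=I$. Put

$$\Sigma=\frac1N\sum_{i=1}^N x_ix_i^T,\qquad \lambda=\frac dN\le1,\qquad \nu_-=(1-\sqrt\lambda)^2 .$$

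For $\lambda>1$, a rank count already prevents generalization. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

As in [2], the student $S$ and teacher $T$ start with independent $\mathcal N(0,1/(2d))$ entries. Their difference $D=S-T$ follows the gradient flow $\dot D=-2\eta\Sigma D$. **We measure time in units of $1/(4\eta)$.** The training and generalization losses are then $D_0^T\Sigma e^{-t\Sigma}D_0$ and $D_0^Te^{-t\Sigma}D_0$.

Let $\mu$ be the expected empirical eigenvalue distribution of $\Sigma$. The mean losses are

$$\mathcal L_{\rm gen}(t)=\int e^{-t\nu}\,d\mu(\nu),\qquad \mathcal L_{\rm tr}(t)=\int\nu e^{-t\nu}\,d\mu(\nu)=-\mathcal L_{\rm gen}'(t).\tag{2}$$

For fixed $t>0$ and $\lambda$, the realized losses have variance $O(1/d)$ around these means. Indeed, their variance over $D_0$ is $O(1/d)$. Replacing one sample changes the normalized traces by $O(1/d)$, by interlacing, so the Efron–Stein inequality controls the variance over the data.

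A *limit law of ratio $\lambda$* is a weak limit of $\mu$ along a sequence with $d\to\infty$ and $d/N\to\lambda$. The isotropic input distributions along the sequence are arbitrary. Since $\mu$ has mean one, every such sequence has a convergent subsequence. We use (2) for limit laws as well.

### 3.2 The bottom of the spectrum

Slow generalization comes from small eigenvalues. The first theorem shows that they cannot be avoided (Appendix A).

**Theorem 1 (edge bound).** *For every isotropic $x$, all $N\ge d$ and all $0<\delta\le1$,*

$$\mu\big([0,\nu_-+\delta]\big)\ge\frac{\delta^2}{18}-\frac1d .$$

Taking $\delta=1/t$ gives

$$\mathcal L_{\rm gen}(t)\ge\frac{e^{-\nu_-t}}{100\,t^2}\qquad\text{for }1\le t\le\sqrt d/6 .\tag{3}$$

The Gaussian curve is of order $t^{-3/2}e^{-\nu_-t}$ for fixed $\lambda<1$, so the exponential rate in (3) is exact. The next theorem identifies the equality case (Appendix C).

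**Theorem 2 (rigidity).** *Let $\mu$ be a limit law of ratio $\lambda\in(0,1)$. If $\mu([0,\nu_-))=0$, then $\mu$ is the MP law of ratio $\lambda$.*

In particular, if the smallest eigenvalue of $\Sigma$ converges in probability to the Bai–Yin value, then the entire spectrum converges to the MP law.

Theorem 1 is weak near $\lambda=1$, where the MP law has mass of order $\sqrt\delta$ below $\delta$. A different argument recovers this order (Appendix B).

**Theorem 3 (square matrices).** *Let $X$ be an $n\times n$ matrix with i.i.d. rows satisfying $\mathbb E\,xx^T\preceq I$. Let $1\le k\le n$ be an integer and let $K\ge1$. With probability at least $1-10/K$, more than $k/8$ eigenvalues of $X^TX/n$ are at most $2K^3(k/n)^2$.*

The case $k=1$ says that the least singular value of $X$ is $O(n^{-1/2})$ in probability, whatever the dependence within a row.

**Corollary 4.** *Put $s_0=\max\{1-\lambda,1/d\}$. For every isotropic $x$, all $s\in[s_0,1]$ and all $t\ge0$,*

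$$\mu\big([0,Cs^2]\big)\ge cs,\qquad \mathcal L_{\rm gen}(t)\ge\frac{c}{\sqrt{1+t}}\,e^{-Cs_0^2t}.\tag{4}$$

At $\lambda=1$ the MP law gives $\mathcal L_{\rm gen}(t)\sim(\pi t)^{-1/2}$, so (4) has the best possible power of $t$.

### 3.3 Grokking time

Let $t_{\rm tr}$ and $t_{\rm gen}$ be the first times at which the two losses in (2) are at most $\epsilon$. The grokking time is $\Delta(\epsilon)=t_{\rm gen}-t_{\rm tr}$, which may be infinite. For Gaussian inputs this is the accuracy-based definition of [2], after rescaling $\epsilon$.

Define

$$\psi(r)=\frac{\log(1/r)}{r},\qquad\psi(0)=\infty .$$

This function is strictly decreasing on $[0,1]$. In our time units, formula (1) reads $\Delta=\psi(\nu_-)$.

**Theorem 5 (minimal grokking time).**

*(a) Fix $\lambda\in(0,1)$ and let $\epsilon\le\epsilon_0(\lambda)$. For every isotropic $x$ with $d/N=\lambda$ and $d\ge36\log^2(1/\epsilon)$,*

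$$\Delta(\epsilon)\ge\psi(\nu_-)-C_\lambda\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)} .$$

*(b) For every limit law $\mu$ of ratio $\lambda\in(0,1)$, the limit of $\Delta(\epsilon)$ as $\epsilon\to0$ exists in $(0,\infty]$ and is at least $\psi(\nu_-)$. Equality holds if and only if $\mu$ is the MP law. For any other limit law, the ratio of $\mathcal L_{\rm gen}(t)$ to the MP generalization loss grows exponentially in $t$.*

*(c) For every isotropic $x$, all $N\ge d$, and every $s$ with $\max\{s_0,C\epsilon\}\le s\le c$,*

$$\Delta(\epsilon)\ge\frac{c}{s^2}\,\min\Big\{\log\frac1s,\ \log\frac s\epsilon\Big\}.$$

For $\lambda=1$ and $d\ge1/\epsilon$, part (c) gives $\Delta\ge c\epsilon^{-2}$. For $\lambda<1$ close to one and $\epsilon\le(1-\lambda)^2$, with $d\ge1/(1-\lambda)$, it gives $\Delta\ge c(1-\lambda)^{-2}\log\frac1{1-\lambda}$. Gaussian inputs attain the first order as $d\to\infty$, and attain the second when moreover $\epsilon\to0$.

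A lower bound on $t_{\rm gen}$ does not by itself bound the delay, because training could be equally slow. The next lemma closes this gap.

**Lemma 6.** *Suppose $\mu([0,\nu])\ge p>\epsilon$ with $\nu>0$. Put $t_*=\nu^{-1}\log(p/\epsilon)$ and $r=\nu+2t_*^{-1}\log(1/p)$. If $r<1$, then $\Delta(\epsilon)\ge\min\{t_*/2,\psi(r)\}$.*

*Proof.* Since $\mathcal L_{\rm gen}(t)\ge pe^{-\nu t}$, we have $t_{\rm gen}\ge t_*$. This settles the case $t_{\rm tr}\le t_*/2$.

Suppose $t_{\rm tr}>t_*/2$, so that $\mathcal L_{\rm tr}(t_{\rm tr})=\epsilon$. The ratio $\rho=\mathcal L_{\rm tr}/\mathcal L_{\rm gen}=-(\log\mathcal L_{\rm gen})'$ is nonincreasing, because Laplace transforms are log-convex. Hence

$$\rho(t_{\rm tr})\le\rho(t_*/2)\le\frac2{t_*}\log\frac1{\mathcal L_{\rm gen}(t_*/2)}\le r .$$

It follows that $\mathcal L_{\rm gen}(t_{\rm tr}+u)\ge(\epsilon/r)e^{-ru}$ for $u\ge0$. This exceeds $\epsilon$ when $u<\psi(r)$. ∎

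*Proof of Theorem 5.* (a) Put $\ell=\log(1/\epsilon)$. By Theorem 1, Lemma 6 applies with $\nu=\nu_-+1/\ell$ and $p=1/(36\ell^2)$. Then $t_*\to\infty$ as $\epsilon\to0$, and $r=\nu_-+O(\ell^{-1}\log\ell)$. The claim follows because $\psi$ is locally Lipschitz on $(0,1)$.

(b) Let $\nu_0$ be the bottom of the support of $\mu$. Theorem 1 gives $\nu_0\le\nu_-$. By Theorem 2, equality holds only for the MP law.

Lemma 6, applied to each $\nu\in(\nu_0,1)$, gives $\liminf_{\epsilon\to0}\Delta\ge\psi(\nu_0)$. If $\nu_0>0$, then $\mathcal L_{\rm tr}\ge\nu_0\mathcal L_{\rm gen}$, so

$$\mathcal L_{\rm gen}(t_{\rm tr}+u)\le(\epsilon/\nu_0)e^{-\nu_0u}.$$

This gives $\Delta\le\psi(\nu_0)$. Thus the limit equals $\psi(\nu_0)$.

Finally, if $\nu_0<\nu<\nu_-$, then $\mathcal L_{\rm gen}(t)\ge\mu([0,\nu])e^{-\nu t}$, whereas the MP loss is at most $e^{-\nu_-t}$.

(c) Apply Lemma 6 with the values $\nu=Cs^2$ and $p=cs$ from (4). Put $A=\log(p/\epsilon)$. For suitable constants in the hypothesis, $A\ge\frac12\log(s/\epsilon)\ge1$ and $\log(1/p)\le2\log(1/s)$. Then $t_*=A/\nu$ and

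$$r\le\nu\Big(1+\frac{4\log(1/s)}{A}\Big)\le s .$$

Both $t_*/2$ and $\psi(r)$ are therefore at least $c\nu^{-1}\min\{\log(1/s),A\}$. ∎

### 3.4 Interpretation and intuition

The leverage of a new sample on the existing data has a mean that is fixed by isotropy. The amount that the sample adds to the fit is a concave function of its leverage. Fluctuations in leverage therefore waste samples, and in high dimension Gaussian inputs have no such fluctuations.

At the MP edge this accounting has no slack, so any waste pushes eigenvalues below the edge. This is why a deviation anywhere in the spectrum lengthens the delay. For example, Fourier features of a uniform point on the circle share their first three spectral moments with the MP law, and differ in the fourth [19]. By Theorem 5(b), that difference alone forces a strictly longer grokking time.

## 4 Generalizations

### 4.1 Correlated inputs and nonlinear networks

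The proofs of Theorem 1 and Corollary 4 use only $\mathbb E\,xx^T\preceq I$. If also $\mathbb E\,xx^T\succeq\kappa^{-1}I$, the generalization loss is at least $\|D\|^2/\kappa$. The loss bounds (3) and (4) then hold with an extra factor $1/\kappa$.

Now let $f_w$ be any network, with labels generated by $f_{w_*}$. Suppose that $\phi(x)=\nabla_wf_{w_*}(x)$ is square integrable, and that $F=\mathbb E\,\phi\phi^T$ has rank $d\le N$. The vector $F^{-1/2}\phi$ is isotropic on the range of $F$, so Theorem 1 applies to the network linearized at the teacher.

It yields a subspace of parameter directions, of expected dimension at least $d\delta^2/18-1$, on which the linearized training loss is at most $\nu_-+\delta$ times the linearized generalization loss. This holds for every depth, activation and input distribution. It is a local statement and does not describe the full nonlinear trajectory.

### 4.2 Momentum and weight decay

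Consider an optimizer whose $t$-th iterate is $D_t=q_t(\Sigma)D_0$, where $q_t$ is a fixed polynomial of degree at most $t$ with $q_t(0)=1$. Assume the stability bound $|q_t|\le M$ on $[0,1]$.

The Markov brothers' inequality gives $|q_t'|\le2Mt^2$ on $[0,1]$. Hence $q_t\ge1/2$ on $[0,1/(4Mt^2)]$. By Corollary 4, for every isotropic input the mean generalization loss is at least

$$\frac{c}{\sqrt M\,t}\qquad\text{for }1\le t\le\frac{c}{\sqrt M\,s_0}.$$

With weight decay $\gamma$, the final generalization loss is $\frac12\int\big(\frac{\gamma}{2\nu+\gamma}\big)^2d\mu$, as in [2]. By Corollary 4 this is at least $c\sqrt\gamma$ whenever $Cs_0^2\le\gamma\le1$.

## 5 Discussion

The delay found in [2] is the smallest that isotropic i.i.d. data permit. Structure in the inputs either leaves the limiting spectrum unchanged or strictly lengthens the small-threshold delay.

Two limitations remain. First, we have not proved that $\mathcal L_{\rm gen}(t)$ dominates the Gaussian curve at every time. We obtain the exact exponential rate, the correct order in the critical window, and eventual domination for each limit law. The exponent $2$ in Theorem 1 also falls short of the Gaussian value $3/2$.

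Second, our thresholds are placed on the losses. For non-Gaussian inputs the accuracy used in [2] is no longer a function of the loss, and we make no claim about it.

## Appendix A. Derivation of the edge bound

Write $a_i=x_i/\sqrt N$, $a=a_N$ and $A=\Sigma-aa^T$. Put $\tau=1-\sqrt\lambda$, so that $\tau^2=\nu_-$ and $2\tau-\tau^2=1-\lambda$. We replace the resolvent by a truncated version that stays positive.

**Lemma 7.** *For $y\ge0$ and $\delta>0$, define*

$$h(\nu)=\frac1{\max\{\nu-y,\delta\}},\qquad g=a^Th(A)a,\qquad m=\int h\,d\mu,\qquad p=\mu([0,y+\delta)),$$

*and let $Q=(1-\tau(1+g))^2/(1+g)$. Then*

$$(y-\nu_-)\,m+\frac{\mathbb EQ}{\lambda}\le\frac{(1+y+\delta)p+2/d}{\delta}.\tag{5}$$

*Proof.* Let $\alpha$ and $\beta$ be the spectral measures of $A$ and $\Sigma$ at the vector $a$. If $Ae=ue$ and $\Sigma e'=ve'$, then

$$(v-u)\langle e,e'\rangle=\langle e,a\rangle\langle a,e'\rangle .$$

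Hence $\alpha\otimes\beta$ does not charge the diagonal. Expanding in the two eigenbases gives

$$\int h\,d\beta-\int h\,d\alpha=\iint\frac{h(v)-h(u)}{v-u}\,d\alpha(u)\,d\beta(v).\tag{6}$$

The integrand is nonpositive everywhere. It equals $-h(u)h(v)$ when $u,v\ge y+\delta$.

Let $g_1$ and $f_1$ be the integrals of $h$ over $[y+\delta,\infty)$ against $\alpha$ and $\beta$, and put $g_0=g-g_1$. By (6), $f_1-g\le-g_1f_1$. Therefore

$$f_1\le\frac g{1+g_1}\le\frac g{1+g}+g_0 .$$

Expanding the square in $Q$ now gives

$$1-f_1+g_0\ge\frac1{1+g}=1-\lambda-\nu_-g+Q.\tag{7}$$

We take expectations. By exchangeability of the samples, $\mathbb E\beta(d\nu)=\lambda\nu\,\mu(d\nu)$. Hence

$$\mathbb Ef_1=\lambda\big(1-p+ym-yp/\delta\big).$$

By independence and isotropy, $\mathbb E\alpha$ is $\lambda$ times the expected eigenvalue distribution of $A$. The distribution function of the latter exceeds that of $\mu$ by at most $1/d$, by interlacing. Hence

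$$\mathbb Eg\le\lambda\Big(m+\frac1{d\delta}\Big),\qquad\mathbb Eg_0\le\frac\lambda\delta\Big(p+\frac1d\Big).$$

These two upper bounds remain true if $\mathbb E\,xx^T\preceq I$. Substituting into (7) and using $\nu_-\le1$ gives (5). ∎

*Proof of Theorem 1.* Apply the lemma with $\delta/2$ in place of $\delta$ and with $y=\nu_-+\delta/2$. Since $h(\nu)\ge1/(\nu+\delta/2)$, Jensen's inequality gives $m\ge2/3$. Dropping $Q\ge0$ from (5) yields $\delta^2/6\le3p+2/d$. ∎

## Appendix B. Derivation of the bounds near the interpolation threshold

*Proof of Theorem 3.* We may assume that the rows have a density. Otherwise, replace $x$ by $(x+\sigma\xi)/\sqrt{1+\sigma^2}$ with $\xi$ an independent standard Gaussian vector, and let $\sigma\to0$. The event in the theorem is closed, so its probability bound passes to the limit.

**Two completions of the same rows.** Let $Y$ consist of the first $n-k$ rows of $X$, and let $X_1$ consist of the last $k$ rows. Draw $k$ further independent rows $X_2$. Let $P$ be the orthogonal projector onto $\ker Y$, which has dimension $k$.

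For $j=1,2$ there is a unique $(n-k)\times k$ matrix $Z_j$ with

$$Y^TZ_j+X_j^T=PX_j^T=:B_j .$$

Put $\Gamma_j=I+Z_j^TZ_j$. Given $Y$, the matrices $\Gamma_1$ and $\Gamma_2$ are i.i.d.

**Exchangeability forces $\Gamma_1$ to be large.** Stack all $n+k$ rows. Their space $\mathcal N$ of linear dependencies has dimension $k$. Each $v=(v_0,v_1,v_2)\in\mathcal N$ satisfies $v_0=Z_1v_1+Z_2v_2$. Consequently $v\mapsto(v_1,v_2)$ is injective on $\mathcal N$, and

$$\|v\|^2\le2v_1^T\Gamma_1v_1+2v_2^T\Gamma_2v_2.\tag{8}$$

By exchangeability, each diagonal entry of the projector onto $\mathcal N$ has mean $k/(n+k)$. The quadratic form $\|v_1\|^2+\|v_2\|^2$ on $\mathcal N$ therefore has expected trace at most $2k^2/n$.

Put $\theta=K^2k/n$. By Markov's inequality, with probability at least $1-4/K^2$ this form has fewer than $k/2$ eigenvalues above $\theta$. On that event, (8) and the min–max principle show that $\Gamma_1\oplus\Gamma_2$ has more than $k/2$ eigenvalues of size at least $1/(2\theta)$.

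Let $n_j$ count the eigenvalues of $\Gamma_j$ that are at least $1/(2\theta)$. Conditional independence and Jensen's inequality give

$$\mathbb P(n_1\le k/4)^2\le\mathbb P(n_1\le k/4,\ n_2\le k/4)\le4/K^2 .$$

**Small singular values.** Since $X_1$ is independent of $P$, we have $\mathbb E\|B_1\|_F^2\le k^2$. With probability at least $1-8/K$, the matrix $B_1^TB_1$ thus has fewer than $k/8$ eigenvalues above $Kk$.

So with probability at least $1-10/K$ there is a subspace of $\mathbb R^k$, of dimension greater than $k/8$, on which

$$w^T\Gamma_1w\ge\frac{\|w\|^2}{2\theta},\qquad\|B_1w\|^2\le Kk\|w\|^2 .$$

For $w$ in this subspace, put $v=(Z_1w,w)\in\mathbb R^n$. Then $\|v\|^2=w^T\Gamma_1w$ and $X^Tv=B_1w$. Hence

$$\|X^Tv\|^2\le2Kk\theta\|v\|^2=\frac{2K^3k^2}{n}\|v\|^2 .$$

The min–max principle for $XX^T$, which has the same spectrum as $X^TX$, finishes the proof. ∎

*Proof of Corollary 4.* Put $k=\lceil16sN\rceil$. Since $sN\ge1$, we have $k\le17sN$.

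If $k>d$, then $17s>\lambda$ and $s\ge1-\lambda$, so $s>1/18$. The first claim then follows from $\mu([0,2])\ge1/2$.

If $k\le d$, then $\lambda\ge15/16$. Apply Theorem 3 with $K=20$ to the first $d$ samples. With probability at least $1/2$, their contribution to $\Sigma$ has more than $k/8$ eigenvalues in $[0,Cs^2]$. The remaining $N-d\le k/16$ samples remove at most $k/16$ of these, by interlacing. Thus $\mu([0,Cs^2])\ge k/(32d)\ge s/2$.

The loss bound follows by taking $s=\max\{s_0,(1+t)^{-1/2}\}$. ∎

## Appendix C. Derivation of rigidity

Consider a sequence whose limit law $\mu$ satisfies $\mu([0,\nu_-))=0$. Let $\lambda\in(0,1)$, $\tau$ and $\nu_-$ denote the limiting values, and put

$$g_*=\frac1\tau-1,\qquad m_*=\frac1{\tau-\nu_-}=\frac{g_*}{\lambda}.$$

We first show that the samples have nearly constant norms and small pairwise overlaps. We then deduce the MP law.

### C.1 Consequences of attaining the edge

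Let $A=\sum_{i<N}a_ia_i^T$, and let $a,b$ be independent copies of $a_1$, independent of $A$. For small $\delta>0$, set

$$y=\nu_--2\delta,\qquad z=y+i\delta^3,\qquad R=(A-z)^{-1},$$

and write

$$g(a)=a^TRa,\qquad r(a)=a^T|R|a .$$

Here $|M|=(M^*M)^{1/2}$, and $\|M\|_1=\operatorname{Tr}|M|$. In this subsection, $o(1)$ denotes a quantity that vanishes when we take first $\limsup_{N\to\infty}$ and then $\delta\to0$.

**Step 1: the quadratic forms concentrate.** We claim that

$$\mathbb E|g(a)-g_*|+\mathbb E|r(a)-g_*|=o(1).\tag{9}$$

Apply Lemma 7 with these $y$ and $\delta$, and write $g_h=a^Th(A)a$. As $N\to\infty$, we have $p\to0$ and $\mathbb Eg_h\to\lambda m$, where $m=\int h\,d\mu$. Therefore $\limsup_N\mathbb EQ\le2\lambda\delta m$.

On the other hand, $Q\ge\tau^2g_h-2\tau$. For $\delta\le\tau^2/4$ these two inequalities bound $m$ uniformly in $\delta$. By Cauchy–Schwarz,

$$\limsup_N\mathbb E|1-\tau(1+g_h)|\le\limsup_N\big(\mathbb EQ\cdot\mathbb E(1+g_h)\big)^{1/2}=O(\sqrt\delta).$$

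The functions $(\nu-z)^{-1}$, $|\nu-z|^{-1}$ and $h(\nu)$ are bounded and continuous. On the support of $\mu$, the first two are within $\delta/4$ of the third. This proves (9).

**Step 2: the mean resolvent is nearly scalar.** Abbreviate $g=g(a)$ and $r=r(a)$, and put $w=(1+g)^{-1}-\tau$. We first show that $\mathbb E\,r|w|^2=o(1)$.

On the event $\operatorname{Re}g\ge-1/2$, we have $|w|\le\min\{3,2|g-g_*|\}$. Hence $r|w|^2\le9|r-g_*|+6g_*|g-g_*|$, and (9) applies.

For the complementary event, split $r=r_-+r_+$ according to whether the eigenvalues of $A$ lie below $y+\delta$ or not. Then $r_+/2-r_-\le\operatorname{Re}g<0$, so $r\le3r_-$. Also $\operatorname{Im}(zg)\ge0$ because $A\succeq0$, which gives $|1+g|^{-1}\le|z|/\delta^3$. Since $\mathbb Er_-\to0$ for fixed $\delta$, this event contributes nothing in the limit.

The Sherman–Morrison formula and exchangeability give

$$I+z\,\mathbb E(\Sigma-z)^{-1}=\tau\,\mathbb ER+N\,\mathbb E[w\,aa^TR].$$

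For any deterministic $B$ with $\|B\|\le1$, Cauchy–Schwarz and isotropy give

$$|\mathbb E[w\,a^TRBa]|\le\big(\mathbb E\,r|w|^2\big)^{1/2}\big(\mathbb E\,a^TB^*|R|Ba\big)^{1/2}\le\big(\mathbb E\,r|w|^2\big)^{1/2}(\mathbb Er)^{1/2}=o(1).$$

By duality, $N\,\mathbb E[w\,aa^TR]$ has trace norm $N\cdot o(1)$. Moreover, $(\Sigma-z)^{-1}-R$ has rank at most one and norm at most $2/\delta^3$. It follows that $M=\mathbb ER-m_*I$ satisfies $\|M\|_1/N=o(1)$.

Put $e(a)=a^T(|M|+|M^*|)a$. The singular value decomposition of $M$ and isotropy give

$$|a^TMb|\le\tfrac12\big(e(a)+e(b)\big),\qquad\mathbb Ee(a)=o(1).\tag{10}$$

**Step 3: the norms concentrate.** We have $m_*\|a\|^2=\mathbb E[g(a)\mid a]-a^TMa$. The left side does not depend on $\delta$, so (9) and (10) imply

$$\mathbb E\big|\|a\|^2-\lambda\big|\to0.\tag{11}$$

**Step 4: large overlaps are rare.** Fix $\kappa>0$ and let

$$\Omega=\{(a,b):\|a\|^2\le2,\ \|b\|^2\le2,\ |\langle a,b\rangle|>\kappa\}.$$

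We claim that

$$N\,\mathbb P(\Omega)\to0.\tag{12}$$

Suppose instead that $N\mathbb P(\Omega)\ge p_0>0$ along a subsequence. Let $\widetilde{\mathbb P}$ be the law of $(A,a,b)$ conditioned on $\Omega$.

By Chebyshev's inequality, $N\mathbb P(\Omega\mid a)\le L:=2/\kappa^2$. So the laws of $(A,a)$ and of $(A,b)$ under $\widetilde{\mathbb P}$ have densities at most $L/p_0$ with respect to their original laws. The estimates (9) and (10) therefore hold under $\widetilde{\mathbb P}$, for both $a$ and $b$.

Now regard $b$ as the $N$-th sample, and put

$$g^+=a^T(A+bb^T-z)^{-1}a=g(a)-\frac{(a^TRb)^2}{1+g(b)}.\tag{13}$$

Under the original law, $\mathbb E|g^+-g(a)|\le2/(\delta^3N)$. For fixed $\kappa'>0$, the event $E=\{|g^+-g_*|>\kappa'\}$ thus has probability $o(1)$.

The event $E$ is symmetric in the $N$ samples. Let $J$ count the samples $a_i$ with $(a,a_i)\in\Omega$. Given $a$, this count is binomial with mean at most $L$, so $\mathbb EJ^2\le L+L^2$. Therefore

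$$\widetilde{\mathbb P}(E)=\frac{\mathbb E[J\mathbf 1_E]}{N\mathbb P(\Omega)}\le\frac{\sqrt{(L+L^2)\,\mathbb P(E)}}{p_0}=o(1).$$

Thus $g^+$, $g(a)$ and $g(b)$ all approach $g_*$ in $\widetilde{\mathbb P}$-probability. By (13), $a^TRb$ approaches zero in $\widetilde{\mathbb P}$-probability. It is dominated by $(r(a)+r(b))/2$, which approaches a constant in $L^1(\widetilde{\mathbb P})$. Hence $\widetilde{\mathbb E}|a^TRb|=o(1)$.

Under $\widetilde{\mathbb P}$, the matrix $A$ is still independent of $(a,b)$ and has its original law. Averaging over $A$ and using (10) gives

$$m_*\kappa\le m_*\widetilde{\mathbb E}|\langle a,b\rangle|\le\widetilde{\mathbb E}|a^TRb|+\widetilde{\mathbb E}|a^TMb|=o(1).$$

This contradiction proves (12).

### C.2 Reduction to bounded samples

From now on, $o(1)$ refers to $N\to\infty$. Put $a'=a\mathbf 1\{\|a\|^2\le2\}$ and $G=I-N\mathbb E\,a'a'^T$. Then $0\preceq G\preceq I$, and $\operatorname{Tr}G/N\to0$ by (11).

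Let $\xi$ be an independent uniform sign vector, and set

$$\tilde a=a'+N^{-1/2}G^{1/2}\xi .$$

Then $\mathbb E\,\tilde a\tilde a^T=I/N$ and $\|\tilde a\|^2\le6$. Both $\mathbb E\|\tilde a-a'\|^2$ and $\mathbb E\|\tilde a-a\|^2$ tend to zero. By the Hoffman–Wielandt inequality for singular values, replacing the samples by copies of $\tilde a$ does not change the limit law.

For every $\kappa>0$,

$$N\mathbb E\langle a',b'\rangle^4\le\kappa^2\,d/N+16N\mathbb P(\Omega).$$

By (12), the left side tends to zero. Isotropy also gives

$$N\mathbb E\big(\langle\tilde a,\tilde b\rangle-\langle a',b'\rangle\big)^2\le4\,\mathbb E\|\tilde a-a'\|^2\to0 ,$$

and all these inner products are bounded. Dropping the tildes, we may therefore assume

$$\|a\|^2\le6,\qquad\mathbb E(\|a\|^2-\lambda)^2\to0,\qquad N\mathbb E\langle a,b\rangle^4\to0.\tag{14}$$

### C.3 Identification of the limit law

It remains to show that (14) makes the resolvent quadratic forms concentrate. This is the usual route to the MP law (compare [10]).

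Fix a large $\zeta\ge6$. Now let $R=(\Sigma+\zeta)^{-1}$, and let $R_i$ be the same resolvent with $a_i$ omitted. For fresh independent samples $a,b$, define

$$u=N\,\mathbb E(a^TRb)^4,\qquad V=\operatorname{Var}(a^TRa),\qquad\bar\tau=\frac1{1+\mathbb E\,a^TRa},\qquad B=\mathbb ER-\frac{I}{\zeta+\bar\tau}.$$

Both $u$ and $V$ are bounded, and $\|B\|\le1/\zeta$. Since $\|R-R_i\|_F\le1/\zeta$, isotropy and boundedness show that replacing $R$ by $R_i$ changes $u$, $V$ and $\bar\tau$ by $o(1)$. We prove three inequalities relating $B$, $V$ and $u$.

**The mean.** Put $w=(1+a^TR_1a)^{-1}-\bar\tau$, so that $\mathbb Ew^2\le V+o(1)$. As in Step 2,

$$I-\zeta\,\mathbb ER=\bar\tau\,\mathbb ER_1+N\,\mathbb E[w\,aa^TR_1].$$

The coordinates of $\sqrt N a$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|N\mathbb E_a[w\,aa^T]\|_F^2\le6N\,\mathbb E_aw^2$. It follows that

$$\|B\|_F^2/N\le C\zeta^{-4}V+o(1).\tag{15}$$

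**The diagonal form.** Removing $a_i$ changes $a^TRa$ by at most $(a^TR_ia_i)^2$. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(a^TRa\mid a)\le u+o(1)$.

The conditional mean is $\|a\|^2/(\zeta+\bar\tau)+a^TBa$, and $\mathbb E(a^TBa)^2\le6\|B\|_F^2/N$. By (14) and (15),

$$V\le u+C\zeta^{-4}V+o(1).\tag{16}$$

**The off-diagonal form.** We have $N\mathbb E(a^TBb)^4\le36\zeta^{-2}\|B\|_F^2/N$. By (14) and (15),

$$N\,\mathbb E\big(a^T(\mathbb ER)b\big)^4\le C\zeta^{-6}V+o(1).\tag{17}$$

For the fluctuation we use the following consequence of [20, Theorem 2]. Let $f$ be a function of independent variables. Let $f^{(i)}$ be obtained by resampling the $i$-th variable, and let $\mathbb E'$ average over the new variables. Then

$$\mathbb E(f-\mathbb Ef)^4\le C\,\mathbb E\Big(\sum_i\mathbb E'(f-f^{(i)})^2\Big)^2 .$$

Apply this to $f=a^TRb$, conditionally on $a$ and $b$. Write $\Delta_i=a^T(R-R_i)b$, and let $\mathbb E_i$ average over $a_i$. We obtain

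$$N\,\mathbb E\big(a^T(R-\mathbb ER)b\big)^4\le CN\,\mathbb E\Big(\sum_i\Delta_i^2\Big)^2+CN\,\mathbb E\Big(\sum_i\mathbb E_i\Delta_i^2\Big)^2.\tag{18}$$

Sherman–Morrison and $\zeta\ge6$ give two bounds,

$$|\Delta_i|\le2|a^TRa_i|\,|a_i^TRb|,\qquad|\Delta_i|\le|a^TR_ia_i|\,|a_i^TR_ib| .$$

For the first term of (18), use the first bound, Cauchy–Schwarz, and $\sum_i(a_i^TRb)^2\le6/\zeta$:

$$\Big(\sum_i\Delta_i^2\Big)^2\le\frac C\zeta\sum_i(a^TRa_i)^4(a_i^TRb)^2 .$$

Now $N\mathbb E_b(a_i^TRb)^2\le6/\zeta^2$ and $|a^TRa_i|\le|a^TR_ia_i|$. So the first term is at most $C\zeta^{-3}u+o(1)$.

The second term is at most $CN^3\,\mathbb E(\mathbb E_1\Delta_1^2)^2$. The second bound on $\Delta_1$ and Cauchy–Schwarz give

$$(\mathbb E_1\Delta_1^2)^2\le\frac6{\zeta^2N}\,\mathbb E_1\big[(a^TR_1a_1)^4(a_1^TR_1b)^2\big].$$

Averaging over $b$ supplies another factor $6/(\zeta^2N)$. So the second term is at most $C\zeta^{-4}u+o(1)$. Together with (17), this yields

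$$u\le C\zeta^{-3}(u+V)+o(1).\tag{19}$$

**Conclusion.** For all sufficiently large $\zeta$, inequalities (16) and (19) force $u\to0$ and $V\to0$. Then (15) gives $\operatorname{Tr}B/d\to0$. Hence $m(\zeta)=\int(\nu+\zeta)^{-1}d\mu$ satisfies

$$m=\frac1{\zeta+(1+\lambda m)^{-1}} .$$

The unique positive solution is the Stieltjes transform of the MP law of ratio $\lambda$ [8]. A probability measure on $[0,\infty)$ is determined by this transform for large $\zeta$, so $\mu$ is the MP law. This proves Theorem 2. ∎
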